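# The Euler discretization of optimal control problems with many first-order state constraints: sharpness of the order 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the $L^\infty$ error of the Euler scheme depends on the number $r$ of first-order state constraints, for problems whose smoothness, independence and coercivity constants are bounded by a given $\Lambda$.

For every $\varepsilon>0$ we find $\Lambda$ and, for all large $N$, a linear-quadratic problem with at most $\log N$ constraints whose error with $N$ equal steps is at least $N^{-2/3-\varepsilon}$. Conversely, if the maximal step $h$ is small and consecutive steps have ratios at most $\Lambda$, the error is at most $\min\{C^rh,\,Ch^\alpha\}$, where $C$ and $\alpha>2/3$ depend only on $\Lambda$. So $2/3$ is the best order that holds for every $\Lambda$ uniformly in $r$. For large $\Lambda$, the best constant in the order one estimate is exponential in $r$. The upper bounds require only a weak second order condition.

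**Key words.** Optimal control, state constraints, Euler discretization, lower bounds, dependence on the dimension.

**AMS subject classifications.** 49M25, 65L10, 65L70.

## 1. Introduction, discussion of literature

Consider an optimal control problem with independent first-order state constraints and a coercive second variation. Dontchev and Hager [4] proved that the Euler scheme with step $h$ has an error $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. The exponent $2/3$ comes from interpolation between the $L^2$ estimate and a Lipschitz bound. Bonnans and Festa [2] raised it to one, for any finite number $r$ of constraints, without tracking the constant. This suggests that $2/3$ is only a defect of the interpolation argument.

We show that it is not. For a vector version of the hanging rope example of [2, Section 6], logarithmically many uniformly independent constraints bring the order arbitrarily close to $2/3$. Each constraint has at most two boundary arcs, and the step is constant. The theorem of [2] concerns a fixed problem and is not contradicted, but its constant must grow exponentially with $r$. With countably many constraints, the loss of order occurs for a single problem.

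We also prove upper bounds of the same form. They cover a case left open in [2]: vector constraints under a weak second order condition. For scalar constraints, such conditions were used in the stability analysis of the continuous problem by Bonnans and Hermant [3] and Malanowski [8], and for constant steps in [2].

The homotopy and the discrete regularity argument below are adapted from [2]. We also use a determinant argument known in least squares theory [1], and Widman's hole filling [10]. Lemma 5.1 is an analogue, for a boundary value problem, of bounds for products of projections [5] and polyhedral Skorokhod maps [7]. We know of no earlier result on the growth of the Euler error with $r$.

### 1.1. Structure of the paper

Section 2 contains the hypotheses and the results. Section 3 reduces the upper bounds to a priori estimates along a homotopy path, which are proved in Sections 4 and 5. The lower bound is proved in Section 6, which can be read directly after Section 2. An appendix compares our hypotheses with those of [2].

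### 1.2. Notations

Vectors are columns, $|\cdot|$ is the Euclidean norm, and derivatives carry the induced norms. A sequence $(v_k)$ is identified with the function equal to $v_k$ on $[t_k,t_{k+1})$, and $Dv_k:=(v_{k+1}-v_k)/h_k$. The positive constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They never depend on the dimensions or on the mesh.

## 2. The continuous problem and its discretization

For $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^r$, $r\ge1$, consider
$$
\text{Min }\phi(y(1));\qquad \dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le0\ \text{ on }[0,1]. \tag{$\mathcal P$}
$$

### 2.1. Optimality conditions and assumptions

Let $(\bar u,\bar y)$ be feasible, with contact sets $I_i:=\{t;\ g_i(\bar y(t))=0\}$. It is *stationary* if there are measures $\bar\mu_i\ge0$, carried by $I_i$, such that the costate
$$
\bar p(t)=\nabla\phi(\bar y(1))+\int_t^1f_y^T\bar p\,ds+\int_{(t,1]}g'(\bar y)^Td\bar\mu
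$$
satisfies $f_u^T\bar p=0$ on $[0,1)$. Put $g^{(1)}:=g'f$ and, along the trajectory,
$$
\bar\eta(t):=\bar\mu((t,1]),\qquad E(t):=g'f_u,\qquad R(t):=\bar p\cdot f_{uu}.
$$
Let $z=z[v]$ solve $\dot z=f_uv+f_yz$, $z(0)=0$. The second variation is
$$
\Omega(v):=\int_0^1\bar p\cdot f''(v,z)^2dt+\int g''(z)^2\cdot d\bar\mu+\phi''(z(1))^2 .
$$

Given $\Lambda\ge1$, the problem and its trajectory belong to the class $\mathcal C(\Lambda)$ if the following hold.

**(A0)** The data are $C^2$ and $g(y_0)<0$. Within distance one of the trajectory, $\Lambda$ bounds $|f|$, the first and second derivatives of $f,g,\phi$, and the local Lipschitz constants of the second derivatives.

**(A1)** The trajectory is stationary, $\bar u$ and $\bar\eta$ are $\Lambda$-Lipschitz on $[0,1)$, and $|\bar\eta|\le\Lambda$.

**(A2)** $|\lambda|\le\Lambda|E(t)^T\lambda|$ whenever $\lambda$ is supported in $\mathcal A(t):=\{i;\ g_i(\bar y(t))\ge-1/\Lambda\}$.

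**(A3)** $R(t)\succeq\Lambda^{-1}I$ on $[0,1)$.

**(A4)** For all $v\in L^2$,
$$
\Omega(v)+\Lambda\sum_i\int\big(g_i'(\bar y)z[v]\big)^2d\bar\mu_i\ge\Lambda^{-1}\|v\|_2^2 .
$$

Every problem covered by [2, Theorem 2.6] belongs to some $\mathcal C(\Lambda)$; see Appendix A. The class places no lower bound on the initial slacks, the lengths of arcs, or the multiplier densities. In our example some of these are exponentially small in $r$.

### 2.2. Discrete version

Let $0=t_0<\dots<t_N=1$, $h_k:=t_{k+1}-t_k$ and $h:=\max h_k$. We assume
$$
\Lambda^{-1}\le h_k/h_{k-1}\le\Lambda. \tag{2.1}
$$
The discrete problem is
$$
\text{Min }\phi(y_N);\qquad y_{k+1}=y_k+h_kf(u_k,y_k),\quad g(y_{k+1})\le0,\quad 0\le k<N. \tag{$\mathcal P_d$}
$$
With multipliers $\mu_1,\dots,\mu_N$ we associate $\eta_k:=\sum_{j>k}\mu_j$, so that $\eta_N=0$, and the costate
$$
p_N=\nabla\phi(y_N)+g'(y_N)^T\mu_N,\qquad p_k=p_{k+1}+h_kf_y(u_k,y_k)^Tp_{k+1}+g'(y_k)^T\mu_k .
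$$
The error is
$$
\mathcal E:=\max_{k<N}\big(|u_k-\bar u(t_k)|+|y_{k+1}-\bar y(t_{k+1})|+|p_{k+1}-\bar p(t_k)|+|\eta_k-\bar\eta(t_k)|\big).
$$

### 2.3. Main results

Our examples describe $r$ coupled ropes above a table:
$$
\text{Min }\int_0^1\big(\tfrac12|u|^2+\gamma\cdot y\big)dt+\pi\cdot y(1);\qquad \dot y=Au,\quad y(0)=y_0,\quad y\ge0. \tag{$\mathcal R$}
$$
Here $u,y\in\mathbb R^r$, the data are constant and $A$ is invertible. An additional state for the integral gives the form $(\mathcal P)$, with $\Omega(v)=\|v\|_2^2$. The continuous and the discrete solutions are unique.

**THEOREM 2.1.** *For every $L\ge2$ there are $\Lambda$ and $d_0$ with the following property. For each integer $d\ge d_0$ there is a problem $(\mathcal R)$ in $\mathcal C(\Lambda)$, with $r\le8d+5$, such that*
$$
\max_k|u_k-\bar u(t_k)|\ge\tfrac18L^dh\qquad\text{for every constant step } h=1/N\le(2^{17}L^3)^{-d}.
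$$
*Each contact set consists of one or two arcs, on which the multiplier has a constant positive density.*

**THEOREM 2.2.** *For every $\Lambda$ there are $C$, $h_*>0$ and $\alpha>2/3$ with the following property. For every problem in $\mathcal C(\Lambda)$, and every mesh satisfying (2.1) and $h\le h_*$, problem $(\mathcal P_d)$ has a local solution with multipliers such that*
$$
\|u-\bar u\|_2\le Ch,\qquad \mathcal E\le\min\{C^rh,\ Ch^\alpha\}.
$$

Let $K(r,\Lambda)$ be the supremum of $\limsup_{N\to\infty}N\mathcal E$ over the problems of $\mathcal C(\Lambda)$ with at most $r$ constraints. Here the steps are constant and we take the infimum of $\mathcal E$ over discrete local solutions.

**COROLLARY 2.3.**

(i) *For each large enough $\Lambda$ there are $c,C>0$ such that $c\,2^{r/8}\le K(r,\Lambda)\le C^r$ for all large $r$.*

(ii) *For each $\varepsilon>0$ there is $\Lambda$ such that, for all large $N$, some problem $(\mathcal R)$ in $\mathcal C(\Lambda)$ with $r\le\log N$ has $L^\infty$ control error at least $N^{-2/3-\varepsilon}$ with $N$ equal steps.*

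(iii) *For each $\varepsilon>0$ there is a single problem $(\mathcal R)$ in $\ell^2$, with $A$ and $A^{-1}$ bounded, for which this lower bound holds for all large $N$.*

By Theorem 2.2, the dependence of $\Lambda$ on $\varepsilon$ in (ii) cannot be removed. For $\varepsilon<1/3$, neither can $\log N$ be replaced by $o(\log N)$.

## 3. Homotopy path

In Sections 3, 4 and 5.3, constants depend only on $\Lambda$, and $h$ is small in terms of $\Lambda$.

Set $\hat u_k:=\bar u(t_k)$ and $\hat\eta_k:=\bar\eta(t_k)$, so that $\hat\mu_k=\bar\mu((t_{k-1},t_k])$. Let $\hat y,\hat p$ be the corresponding discrete state and costate. A pair $(u,\eta)$ is *neighboring* if
$$
v:=u-\hat u,\quad w:=\eta-\hat\eta\qquad\text{satisfy}\qquad\|v\|_\infty+\|w\|_\infty\le\sqrt h .
$$
The alternative costate $q_k:=p_{k+1}-g'(y_{k+1})^T\eta_k$ then satisfies $q_{N-1}=\nabla\phi(y_N)$ and
$$
q_{k-1}=q_k+h_kQ(u_k,y_k,q_k,\eta_k)+O(h_k^2),\qquad Q:=f_y^T(q+g'^T\eta)+(g''f)^T\eta .
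$$
Its continuous counterpart $\bar q:=\bar p-g'(\bar y)^T\bar\eta$ solves $-\dot{\bar q}=Q$, $\bar q(1)=\nabla\phi(\bar y(1))$. Gronwall's lemma gives
$$
|y_k-\bar y(t_k)|\le C(h+\|v\|_2),\qquad |q_k-\bar q(t_k)|\le C\Big(h+\|v\|_2+\sum_{j>k}h_j|w_j|\Big). \tag{3.1}
$$
In particular, the state and costate errors of a neighboring pair are $O(\sqrt h)$.

Put $\bar s:=-g(\bar y)$. Let $\hat s_{k,i}:=0$ if $k\ge1$ and $\hat\mu_{k,i}>0$, and $\hat s_{k,i}:=\bar s_i(t_k)$ otherwise. Define
$$
\delta^u_k:=f_u(\hat u_k,\hat y_k)^T\hat p_{k+1},\qquad \delta^g_k:=-g(\hat y_k)-\hat s_k ,
$$
so that $\delta_0^g=0$. For $\theta\in[0,1]$, with $y$ the Euler state of $u$, consider
$$
\text{Min }\phi(y_N)-\theta\langle\delta^u,u\rangle_{L^2};\qquad s_k:=-g(y_k)-\theta\delta_k^g\ge0,\quad 1\le k\le N. \tag{$\mathcal P^\theta$}
$$
Its optimality system is
$$
f_u(u_k,y_k)^Tp_{k+1}=\theta\delta^u_k,\qquad s_k\ge0,\quad\mu_k\ge0,\quad\mu_k\cdot s_k=0. \tag{3.2}
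$$
For $\theta=0$ we recover $(\mathcal P_d)$. For $\theta=1$ the pair $(\hat u,\hat\eta)$ solves (3.2), with $s=\hat s$.

**LEMMA 3.1.** *We have $D\hat s_k=\bar s'(t_k)+O(h_k)$, and*
$$
|\delta^u_k|+|D\delta^g_k|\le Ch,\qquad|\delta^u_k-\delta^u_{k-1}|+|D\delta^g_k-D\delta^g_{k-1}|\le Ch_k .
$$

*Proof.* By (A0) and (A1), $|\bar s''|\le C$. If $\hat s_{k,i}\ne\bar s_i(t_k)$, then $\bar s_i$ and its derivative have a common zero in $(t_{k-1},t_k)$. Hence $\bar s_i(t_k)\le h_{k-1}\int_{t_{k-1}}^{t_k}|\bar s_i''|$. Minkowski's inequality gives $|\hat s_k-\bar s(t_k)|\le Ch_{k-1}^2$, and (2.1) yields the first claim. Therefore
$$
D\delta_k^g=g^{(1)}(\hat u_k,\bar y(t_k))-g^{(1)}(\hat u_k,\hat y_k)+O(h_k).
$$
The other claims follow from (3.1), from $f_u^T\bar p=0$, and from the fact that $\hat u,\hat y,\hat p$ have increments $O(h_k)$. □

Let $\mathcal L(u,\eta):=\phi(y_N)+\sum_k\mu_k\cdot g(y_k)$. Its $L^2$ gradient in $u$ is $f_u(u_k,y_k)^Tp_{k+1}$. For a discrete direction $\xi$, let $z_k$ be the derivative of $y_k$ at $u$ in that direction, and put $\zeta_k:=g'(\bar y(t_k))z[\xi](t_k)$.

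**LEMMA 3.2.** *At every neighboring pair,*
$$
|g'(y_k)z_k-\zeta_k|\le C\sqrt h\,\|\xi\|_2,\qquad|\mathcal L_{uu}(\xi)^2-\Omega(\xi)|\le C\sqrt h\,\|\xi\|_2^2,
$$
$$
\Omega(\xi)+\Lambda\sum_{k,i}\mu_{k,i}\zeta_{k,i}^2\ge(2\Lambda)^{-1}\|\xi\|_2^2. \tag{3.3}
$$

*Proof.* The Gronwall and Cauchy–Schwarz inequalities give $|z_k-z[\xi](t)|\le C\sqrt h\|\xi\|_2$ for $|t-t_k|\le h$. This proves the first claim. Next,
$$
\mathcal L_{uu}(\xi)^2=\sum_kh_kp_{k+1}\cdot f''(u_k,y_k)(\xi_k,z_k)^2+\sum_k\mu_k\cdot g''(y_k)(z_k)^2+\phi''(y_N)(z_N)^2 .
$$
For any sequence with $G_0=0$, summation by parts gives
$$
\sum_k(\mu_k-\hat\mu_k)\cdot G_k=\langle w,DG\rangle_{L^2}. \tag{3.4}
$$
Both $G_k=g''(y_k)(z_k)^2$ and $G_k=(\zeta_{k,i}^2)_i$ satisfy $\|DG\|_1\le C\|\xi\|_2^2$. So in both sums we may replace $\mu$ by $\hat\mu$ at a cost $O(\sqrt h\|\xi\|_2^2)$. Each term now differs from its continuous counterpart by $O(\sqrt h\|\xi\|_2^2)$, because the Euclidean total variation of $\bar\mu$ is at most $2\Lambda$. We conclude with (A4). □

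We also need a localization property. By (3.1) and the Lipschitz continuity of $\bar s$, there is $\ell=\ell(\Lambda)\in(0,1/2]$ such that, at neighboring solutions of (3.2),
$$
i\notin\mathcal A(t),\ \ |t_j-t|\le2\ell\quad\Longrightarrow\quad s_{j,i}>0,\ \ \hat s_{j,i}>0,\ \ \mu_{j,i}=\hat\mu_{j,i}=0. \tag{3.5}
$$

*Proof of Theorem 2.2.* Lemmas 4.1, 4.2 and Proposition 5.5 will show that every neighboring solution of (3.2) satisfies
$$
\sum_k|\mu_k|\le C,\qquad\|v\|_2+\|w\|_2\le Ch,\qquad\|v\|_\infty+\|w\|_\infty\le\min\{C^rh,Ch^\alpha\}. \tag{3.6}
$$

At such a solution the active gradients are linearly independent. Indeed, $g(y_{k+1})$ does not depend on $u_j$ for $j>k$, its derivative in $u_k$ is $h_k(E(t_k)+O(\sqrt h))$, and (A2) applies by (3.5).

Suppose that $g_i'(y_k)z_k=0$ whenever $\mu_{k,i}>0$. By Lemma 3.2 and (3.6), the sum in (3.3) is then $O(h\|\xi\|_2^2)$. Hence $\mathcal L_{uu}(\xi)^2>0$ if $\xi\neq0$, and $u$ is a strict local minimizer.

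Robinson's theorem [9] states that a KKT point with these two properties extends to a continuous branch of KKT points under a small smooth change of a parameter. Let $\Theta$ be the set of $\theta\in[0,1]$ for which (3.2) has a neighboring solution. It contains $1$, and it is closed by compactness. It is open by Robinson's theorem, since $Ch^\alpha<\sqrt h$. So $0\in\Theta$, and (3.1), (3.6) give the result. □

## 4. Regularity of the solutions

Let $(u,\eta)$ be a neighboring solution of (3.2). Put $B(t):=E(t)R(t)^{-1}E(t)^T$. This matrix is bounded and Lipschitz on $[0,1)$, and $\lambda\cdot B(t)\lambda\ge c|\lambda|^2$ for $\lambda$ supported in $\mathcal A(t)$. Below, $E,R,B$ are evaluated at $t_k$.

**LEMMA 4.1.** *We have $|\mu_k|\le Ch_k$ for $0<k<N$. Consequently $\sum_k|\mu_k|\le C$, and $|w_k-w_j|\le C|t_k-t_j|$ for $j,k<N$.*

*Proof.* Subtract the stationarity conditions at $k$ and $k-1$. With $\Delta:=u_k-u_{k-1}$, the costate equation and Lemma 3.1 give
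$$
R\Delta=E^T\mu_k+O\big(h_k+\sqrt h(|\Delta|+|\mu_k|)\big).
$$
Since $Ds_k=-g^{(1)}(u_k,y_k)-\theta D\delta_k^g+O(h_k)$, we obtain
$$
Ds_k-Ds_{k-1}=-B\mu_k+O(h_k+\sqrt h|\mu_k|).
$$
If $\mu_{k,i}>0$, then $s_{k,i}=0$, so the $i$-th component on the left is nonnegative. Multiplying by $\mu_k$ gives $c|\mu_k|^2\le C|\mu_k|(h_k+\sqrt h|\mu_k|)$. Finally, $\mu_N=\eta_{N-1}$ is bounded. □

**LEMMA 4.2.** *We have $\|v\|_2+\|w\|_2\le Ch$.*

*Proof.* (a) Write $p_{k+1}=q_k+g'(y_{k+1})^T\eta_k$ and linearize the stationarity condition. The terms quadratic in $(v_k,w_k)$ are $O(h)$, so (3.1) gives
$$
Rv_k+E^Tw_k=O\Big(h+\|v\|_2+\sum_{j>k}h_j|w_j|\Big). \tag{4.1}
$$
By (3.5), the components of $w_j$ outside $\mathcal A(t_k)$ are constant for $t_k\le t_j\le t_k+\ell$. If this range includes $j=N$, they vanish. Otherwise we average over it. In both cases
$$
|(w_{k,i})_{i\notin\mathcal A(t_k)}|\le C\sum_{j>k}h_j|w_j|. \tag{4.2}
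$$
The remaining components are bounded by (A2) and (4.1). Gronwall's lemma then gives $\|w\|_2\le C(h+\|v\|_2)$.

(b) Expand $\mathcal L(u,\hat\eta)-\mathcal L(\hat u,\hat\eta)$ at $\hat u$, expand $\mathcal L(\hat u,\eta)-\mathcal L(u,\eta)$ at $u$, and add. By Lemma 3.2,
$$
\sum_k(\hat\mu_k-\mu_k)\cdot(g(y_k)-g(\hat y_k))=(1-\theta)\langle\delta^u,v\rangle+\Omega(v)+O(\sqrt h\|v\|_2^2).
$$
Here $g(y_k)-g(\hat y_k)=\hat s_k-s_k+(1-\theta)\delta_k^g$. Complementarity, (3.4) and step (a) imply
$$
\Omega(v)+\sum_k\hat\mu_k\cdot s_k\le C\sqrt h\|v\|_2^2+Ch(h+\|v\|_2). \tag{4.3}
$$
Take $\xi=v$ in Lemma 3.2, along the segment from $\hat u$ to $u$. This gives $s_k-\hat s_k=-\zeta_k+O(h+\sqrt h\|v\|_2)$. Where $\hat\mu_{k,i}>0$, we have $\hat s_{k,i}=0$ and $0\le s_{k,i}\le C\sqrt h$. Hence
$$
\sum_{k,i}\hat\mu_{k,i}\zeta_{k,i}^2\le C\sqrt h\sum_k\hat\mu_k\cdot s_k+C(h^2+h\|v\|_2^2).
$$
Combine this with (4.3), and with (3.3) written for $\hat\mu$. We get $\|v\|_2^2\le Ch(h+\|v\|_2)$. □

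Put $x_k:=s_k-\hat s_k$, so that $x_0=0$. Lemmas 3.1 and 4.2, together with (4.1), give
$$
Rv_k+E^Tw_k=O(h),\qquad Dx_k=Bw_k+O(h),\qquad |x_k|\le Ch. \tag{4.4}
$$
Complementarity gives, for $1\le k\le N$ and all $i$,
$$
x_{k,i}(w_{k,i}-w_{k-1,i})=(s_{k,i}-\hat s_{k,i})(\hat\mu_{k,i}-\mu_{k,i})\ge0. \tag{4.5}
$$

## 5. Sensitivity analysis

### 5.1. Splines with separate knots

Let $e_1,\dots,e_r$ be a basis of a Euclidean space $X$, whose Gram matrix has its spectrum in $[\kappa^{-2},\kappa^2]$. Every subfamily has the same property in its span. In Sections 5.1 and 5.2, constants depend only on $\kappa$. For a set $S$ of indices write $G=G_S+G_S^\perp$, where $G_S$ is the orthogonal projection onto $\operatorname{span}\{e_i;\ i\in S\}$.

Put $T_\rho:=[-\rho,\rho]$ and let $\ell\le1$. Given finite sets of *knots* $K_i\subset T_\ell$, define
$$
\mathcal V:=\{\psi\in H_0^1(T_\ell;X);\ e_i\cdot\psi=0\text{ on }K_i\text{ for all }i\}.
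$$
A *spline* on a subinterval is a continuous piecewise affine function $G$ such that $e_i\cdot G=0$ on $K_i$, and such that the jump of $G'$ at any interior point $t$ lies in $\operatorname{span}\{e_i;\ t\in K_i\}$. We use three facts.

**(S1)** The jumps of $G'$ are orthogonal to $G$. So $G\cdot G'$ is continuous, with derivative $|G'|^2$. By the Cauchy–Schwarz inequality, $(|G|^2+\epsilon)^{1/2}$ is convex for every $\epsilon>0$. Hence $|G|$ is convex.

**(S2)** If only indices of $S$ have knots in the interior of the subinterval, then $G_S^\perp$ is affine, and $G_S$ is a spline for the subfamily $S$.

**(S3)** Suppose that each $i\in S$ has a knot in $T_\rho$, and let $\psi\in\mathcal V$. Integrating $e_i\cdot\psi'$ from that knot and summing the squares gives
$$
\max_{T_\rho}|\psi_S|^2\le2\kappa^4\rho\int_{T_\rho}|\psi_S'|^2 .
$$

**LEMMA 5.1.** *A spline on $[t',t'']$ satisfies $\int|G'|\le C^r\max\{|G(t')|,|G(t'')|\}$.*

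*Proof.* Let $\lambda_r$ be the best constant in dimension at most $r$, with $\lambda_0=0$. By (S1), after splitting the interval in two and reversing time if necessary, we may assume that $|G|$ is nonincreasing. We cut the interval into successive pieces $[a,b]$.

(a) Let $G(a)\ne0$. Order the numbers $\rho_i:=|e_i\cdot G(a)|$ increasingly, and put $\sigma_j:=(\sum_{i\le j}\rho_i^2)^{1/2}$. Let $j<r$ be the largest index with $\rho_{j+1}\ge16\kappa^2\sigma_j$; the index $0$ qualifies. Set $S:=\{1,\dots,j\}$ and $\Delta:=\rho_{j+1}/(2\kappa)$. We have $\sigma_{j+1}\le2\rho_{j+1}$, and $\sigma_{i+1}\le32\kappa^2\sigma_i$ for $i>j$. Therefore
$$
|G_S(a)|\le\Delta/8,\qquad 2\Delta\le|G(a)|\le C^{r-j}\Delta. \tag{5.1}
$$
Let $b$ be the first time at which $|G(b)-G(a)|=\Delta$; we then call the piece *complete*. If there is no such time, let $b$ be the end of the interval.

For $i\notin S$, the function $e_i\cdot G$ does not vanish on $[a,b]$, so $i$ has no knot there. By (S2),
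$$
\int_a^b|G'|\le2(1+\lambda_j)\Delta. \tag{5.2}
$$

(b) Suppose that the piece is complete, and let $m$ be its midpoint. The affine part $G_S^\perp$ makes half of its displacement on $[m,b]$. By convexity of $|G_S|$,
$$
|G_S(b)-G_S(m)|\ge\tfrac12\big(|G_S(b)|-|G_S(a)|\big)\ge\tfrac12|G_S(b)-G_S(a)|-\Delta/8 .
$$
Thus $|G(b)-G(m)|\ge3\Delta/(8\sqrt2)\ge\Delta/4$. Since $G\cdot G'\le0$ at $b$, (S1) gives
$$
G\cdot G'\le-\int_m^b|G'|^2\le-\frac{\Delta^2}{16(b-m)}\qquad\text{on }[a,m].
$$
Hence $|G(a)|^2-|G(b)|^2\ge\Delta^2/8$. With (5.1) and (5.2), this yields
$$
\int_a^b|G'|\le C^{r-j}(1+\lambda_j)\big(|G(a)|-|G(b)|\big).
$$

(c) By (5.1), the pieces can accumulate only at a zero of $G$, after which $G$ vanishes. Sum over the complete pieces, and use (5.2) for a possible last incomplete one. We obtain $1+\lambda_r\le\max_{j<r}C^{r-j}(1+\lambda_j)$. By induction, $1+\lambda_r\le C^r$. □

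**LEMMA 5.2.** *Let $|\xi|=1$, and let $Z\in\mathcal V$ satisfy $\int Z'\cdot\psi'=\xi\cdot\psi(0)$ for all $\psi\in\mathcal V$. Then the root mean square $m(\rho)$ of $Z'$ over $T_\rho$ is at most $C^r$, for $0<\rho\le\ell$.*

*Proof.* Testing with $Z$ gives $m(\ell)\le1$. The numbers $\operatorname{dist}(0,K_i)$ divide $(0,\ell]$ into at most $r+1$ intervals. So it suffices to prove
$$
m(\rho)\le C(m(\rho')+1)
$$
when $\rho<\rho'$ and every index with a knot in $(-\rho',\rho')$ has one in $T_\rho$. Let $S$ be the set of these indices. The inequality is obvious unless $\rho'\ge2\rho$, which we assume.

The function $Z$ is a spline on each side of $0$. By (S2), $(Z_S^\perp)'$ has the same mean square over $T_\rho$ and $T_{\rho'}$. Let $Y:=Z_S$, and let $m_S$ be the root mean square of $Y'$. Let $\omega\ge0$ be the larger of the positive parts of the outward derivatives of $|Y|$ at $\pm\rho$. By (S1) and (S3),
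$$
2\rho\,m_S(\rho)^2=[Y\cdot Y']_{-\rho}^{\rho}+\xi\cdot Y(0)\le2\kappa^2\rho\,m_S(\rho)(2\omega+1).
$$
By convexity of $|Y|$, we have $|Y'|\ge\omega$ on one of the two components of $T_{\rho'}\setminus T_\rho$. So $\omega\le2m_S(\rho')$, and the inequality follows. □

### 5.2. Estimates for the linearized problem

**PROPOSITION 5.3.** *There is $\epsilon=\epsilon(\kappa)\in(0,1/2)$ with the following property. Suppose that $|F(t)|\le1+|t|F_1(t)$ with $\|F_1\|_2\le1$, and let $x$ minimize $\|x'-F\|_2$ over $\mathcal V$. Then*
$$
\Big|\frac1{2\rho}\int_{T_\rho}x'\Big|\le\min\{C^r,\ C\rho^{\epsilon-1/2}\},\qquad0<\rho\le\ell. \tag{5.3}
$$

*Proof.* (a) For a unit vector $e$, let $G\in\mathcal V$ minimize $\|G'-e\mathbf 1_{T_\rho}/(2\rho)\|_2$. The mean of $e\cdot x'$ over $T_\rho$ equals $\int F\cdot G'$. We have $\|G'\|_2^2\le1/(2\rho)$, so $\int_{T_\rho}|G'|\le1$.

With $Z$ as in Lemma 5.2, the number $\xi\cdot G(0)=\int Z'\cdot G'$ is the mean of $e\cdot Z'$ over $T_\rho$. Thus $|G|\le C^r$ on $T_\rho$.

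On each side of $T_\rho$, the function $G$ is a spline that vanishes at the outer end. Lemma 5.1 gives $\|G'\|_1\le C^r$. By (S1), $\int_\rho^\ell(t-\rho)|G'|^2=\frac12|G(\rho)|^2$, and similarly on the left. Hence $\int|t||G'|^2\le C^r$. These two bounds give $\int|F||G'|\le C^r$.

(b) Let $Y\in\mathcal V$ be a spline on $T_{2\rho}$, and let $S$ be the set of indices with a knot there. Put $P(\rho'):=\int_{T_{\rho'}}|Y_S'|^2=[Y_S\cdot Y_S']_{-\rho'}^{\rho'}$. Averaging over $\rho'\in(\rho,2\rho)$ and using (S3), we get
$$
P(\rho)^2\le8\kappa^4P(2\rho)\big(P(2\rho)-P(\rho)\big).
$$
Since $Y_S^\perp$ is affine, there is $\epsilon\in(0,1/2)$ such that $\|Y'\|_{L^2(T_\rho)}\le2^{-\epsilon}\|Y'\|_{L^2(T_{2\rho})}$.

Now let $x^1$ minimize $\|\psi'-F\|_2$ among the $\psi\in\mathcal V$ supported in $T_{2\rho}$. Then $\|(x^1)'\|_2\le\|F\|_{L^2(T_{2\rho})}\le4\sqrt\rho$, and $x-x^1$ is a spline on $T_{2\rho}$. Therefore
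$$
\|x'\|_{L^2(T_\rho)}\le2^{-\epsilon}\|x'\|_{L^2(T_{2\rho})}+8\sqrt\rho .
$$
Starting from $\|x'\|_2\le3\sqrt\ell$, iteration gives $\|x'\|_{L^2(T_\rho)}\le C\rho^\epsilon$. This proves the second bound. □

**LEMMA 5.4.** *On a finite partition of $T_\ell$, let $x\in H_0^1$ be piecewise affine and let $F$ be piecewise constant. Write $x'-F=\sum_iw_ie_i$, and suppose that*
$$
(e_i\cdot x(t))\,(w_i(t+)-w_i(t-))\ge0
$$
*for every $i$ and every interior node $t$. Then $x$ is a convex combination of minimizers of $\|\psi'-F\|_2$ over spaces $\mathcal V$ with various knots. In particular, (5.3) holds if $F$ satisfies the bound of Proposition 5.3.*

*Proof.* Index the values $\xi_a:=e_i\cdot x(t)$ and the jumps $j_a$ of $w_i$ by $a=(t,i)$. Integration by parts gives $\mathcal K\xi+j=b$, where $\mathcal K$ is the positive definite stiffness matrix and $b$ is the load vector of $F$. Choose $\tau_a\in[0,1]$ with $(1-\tau_a)j_a=\tau_a\xi_a$. Then
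$$
(1-\tau_a)(\mathcal K\xi-b)_a+\tau_a\xi_a=0\qquad\text{for all }a.
$$
When $\tau=\mathbf 1_S$, this system defines the minimizer $\xi^S$ with knots $S$, and its determinant is a principal minor $d_S>0$ of $\mathcal K$. The determinants in Cramer's rule are affine in each $\tau_a$. Hence $\xi$ is the average of the $\xi^S$ with weights proportional to $d_S\prod_{a\in S}\tau_a\prod_{a\notin S}(1-\tau_a)$. □

### 5.3. Estimate along the path

**PROPOSITION 5.5.** *Every neighboring solution of (3.2) satisfies $\|v\|_\infty+\|w\|_\infty\le\min\{C^rh,Ch^\alpha\}$, with $\alpha=\alpha(\Lambda)>2/3$.*

*Proof.* Fix a node $t_*<1$. By (3.5) and (4.2), the components of $w$ outside $\mathcal A(t_*)$ are $O(h)$ at the nodes within $2\ell$ of $t_*$. From now on we keep only the components in $\mathcal A(t_*)$, and let $B_*$ be the corresponding block of $B(t_*)$.

Extend the mesh beyond $[0,1]$ with steps $h$. Extend $w$ by zero and $x$ by its end values. Since $x_0=0$ and $w_N=0$, (4.5) holds at all nodes.

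Let $\tilde x$ be the piecewise affine interpolant of $(1-2|t_k-t_*|/\ell)_+\,x_k$. It satisfies (4.5), and it vanishes at $t_*\pm\ell$. By (4.4) and the Lipschitz continuity of $B$,
$$
\tilde x'=B_*w+O(h+|t-t_*||w|)\qquad\text{for }|t-t_*|\le\ell .
$$
Apply Lemma 5.4 to $B_*^{-1/2}\tilde x/(Ch)$, with origin $t_*$ and with $e_i$ the columns of $B_*^{1/2}$. The bound on $F$ holds because $\|w\|_2\le Ch$. We find that the mean of $w$ over $[t_*-\rho,t_*+\rho]$ has norm at most $h\min\{C^r,C\rho^{\epsilon-1/2}\}$.

At least half of this interval lies in $[0,1]$, and $w=0$ on the rest. So Lemma 4.1 gives
$$
|w(t_*)|\le C(\rho+h)+h\min\{C^r,C\rho^{\epsilon-1/2}\}.
$$
Take $\rho=h$ for the first bound, and $\rho=h^\alpha$ with $\alpha:=2/(3-2\epsilon)$ for the second. The estimate of $v$ follows from (4.4). □

## 6. Example

We now prove Theorem 2.1. For $(\mathcal R)$, the Euler quadrature amounts to a change of the terminal cost of size $h$. We first find a contact pattern that amplifies this change by a factor $L$ on each of $d$ successive time scales. We then realize the pattern with constant data, and finally show that the discrete solution follows the amplified response.

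In this section constants depend only on $L$, and $d$ is large in terms of $L$. Set
$$
\tau:=16^{-d},\qquad\delta:=\tau^2L^{-2d}.
$$
The condition on the step in Theorem 2.1 reads
$$
hL^d\le2^{-d}\tau^2\delta. \tag{6.1}
$$

### 6.1. A growing solution of the linearized problem

Let $a',a_0,\dots,a_d,c_0,\dots,c_{d-1}$ be an orthonormal basis of $\mathbb R^{2d+2}$. With $\rho:=1/(8L)$ and $\beta:=(1/8-\rho^2)^{1/2}\ge1/3$, put
$$
e_\pm:=a'\pm a_0,\qquad b_k:=-\tfrac12a_k+\beta c_k-(L+\rho)a_{k+1},\quad0\le k<d .
$$
The *primary* constraints have the following normals $e_i$: two *drivers* $e_\pm$, and $2d$ *main* normals $a_1,\dots,a_d,b_0,\dots,b_{d-1}$. These vectors form a basis. The change of basis and its inverse have a bounded number of nonzero entries in each row and column, all of size $O(L)$. So their Gram matrix $B_0$ has its spectrum in $[c,C]$, uniformly in $d$.

Place adjacent intervals $J_0,\dots,J_d$ from left to right, starting at $1/2$, with
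$$
|J_k|=\tau(4L^2)^{-k}\quad(k<d),\qquad|J_d|=\tfrac12\tau(4L^2)^{-d}.
$$
Give each primary constraint knots and a function $W_i$ as follows.

| normal | knots | $W_i$ |
|---|---|---|
| $e_+$ | $1/2-\tau$ | $\mathbf 1_{\{t>1/2-\tau\}}$ |
| $e_-$ | $3/4$ | $\mathbf 1_{\{t>3/4\}}$ |
| $b_k$ | endpoints of $J_k$ | $L^k\mathbf 1_{J_k}$ |
| $a_k$ | endpoints of $J_{k-1}\cup J_k$ | $L^k\mathbf 1_{J_{k-1}\cup J_k}$ |

Each $W_i$ jumps only at its own knots, and $\|W\|_2\le C$. Put $V:=\sum_iW_ie_i$.

**LEMMA 6.1.** *There is a Lipschitz function $Z$ with $Z'=B_0W$, such that each $Z_i$ vanishes at the knots of $i$ and*
$$
|Z_i(0)|\le C\tau,\qquad|Z_i'|\le CL^d .
$$
*Moreover $|V|\ge L^d$ on $J_d$.*

*Proof.* Put $v_k:=a_k+b_k+La_{k+1}=\frac12a_k+\beta c_k-\rho a_{k+1}$. Then
$$
V=a'+v_0\ \text{ on }J_0,\qquad V=e_++L^kv_k\ \text{ on }J_k\ \ (0<k<d),\qquad V=e_++L^da_d\ \text{ on }J_d .
$$
Let $Z_i$ be the primitive of $e_i\cdot V$ that vanishes at the first knot of $i$. Since
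$$
b_k\cdot v_k=-\tfrac14+\beta^2+\rho(L+\rho)=0,
$$
we have $b_k\cdot V=0$ on $J_k$. For $0<k<d$,
$$
\int_{J_{k-1}\cup J_k}a_k\cdot V=-\rho L^{k-1}|J_{k-1}|+\tfrac12L^k|J_k|=0 .
$$
For $k=d$ the integral is $-\rho L^{d-1}|J_{d-1}|+L^d|J_d|=0$. Thus each main $Z_i$ also vanishes at its second knot.

The bound on $Z_i(0)$ follows from three facts: $V=0$ before $1/2-\tau$; $\sum_kL^k|J_k|\le2\tau$; and $e_-\cdot V=0$ between $J_d$ and $3/4$. The remaining claims follow from the formulas for $V$. □

### 6.2. The nominal solution

For each primary $i$, let $I_i$ be the closed $\delta$-neighborhood of its knots. Distinct knots are more than $8\delta$ apart, because $\delta/|J_d|=2\cdot4^{-d}$. Define multiplier densities $\nu_i$ and constants $\Gamma_i$ by
$$
\nu_\pm:=\mathbf 1_{I_\pm},\quad\Gamma_\pm:=2;\qquad\nu_i:=\tau^2\mathbf 1_{I_i},\quad\Gamma_i:=\tau^2\quad(i\text{ main}).
$$
Denote these primary vectors by $\nu^0$ and $\Gamma^0$. We shall enlarge $B_0,\nu^0,\Gamma^0$ to $B,\nu,\Gamma$, and construct a $C^1$ function $\bar y\ge0$ with
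$$
\bar y''=\Gamma-B\nu,\qquad\nu\cdot\bar y=0. \tag{6.2}
$$

*Drivers.* The function $\Gamma_\pm-(B_0\nu^0)_\pm=2-2\nu_\pm\pm\frac12\nu_{b_0}$ vanishes on $I_\pm$ and is at least $1$ elsewhere. Let $\bar y_\pm$ be its second primitive that vanishes on $I_\pm$.

*Main constraints.* Let $\sigma_i$ be the $C^1$ function that vanishes on $I_i$ and has the following second derivative. Before the first arc and after the second, $\sigma_i''=1$. Between the arcs, $\sigma_i''$ equals $1,-1,1$ on the first quarter, the middle half and the last quarter. Then $\sigma_i\ge\frac14\operatorname{dist}(\cdot,I_i)^2$.

Put $\bar y_i:=\tau^2\sigma_i$, with one exception. To $\bar y_{b_0}$ we add the second primitive of $\frac12(\nu_+-\nu_-)$ that vanishes between $I_+$ and $I_-$. This correction is nonnegative before $I_-$ and at least $-\delta$ everywhere. Since $\delta/\tau^2\to0$, every primary component satisfies
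$$
\bar y_i(t)\ge\tfrac18\tau^2\operatorname{dist}(t,I_i)^2,\qquad\bar y_i=0\ \text{ on }I_i. \tag{6.3}
$$

*Auxiliary constraints.* The defect $\omega_i:=\Gamma_i-(B_0\nu^0)_i-\bar y_i''$ is zero for the drivers. For main $i$ it equals
$$
\omega_i=\tau^2(1-\sigma_i'')-\sum_{j\text{ main}}(B_0)_{ij}\nu_j ,
$$
so $|\omega|\le C\sqrt d\,\tau^2$. The endpoints of the main arcs and the discontinuities of the $\sigma_i''$ form a set of at most $6d+4$ points. Let $U_j$ be the intervals between consecutive points of this set. On each $U_j$, the vectors $\omega$ and $\nu^0$ are constant, and $\omega=0$ outside their union.

We cancel the defect with one weakly coupled constraint for each $U_j$. Let $M$ be the matrix with columns $M_j:=\omega|_{U_j}/\tau$, and set
$$
B:=\begin{pmatrix}B_0&M\\M^T&I\end{pmatrix},\qquad\nu_j:=\tau\mathbf 1_{U_j},\qquad\Gamma_j:=\tau+M_j\cdot\nu^0|_{U_j}.
$$
The primary rows of (6.2) now hold. Since $\|M\|\le Cd\tau$, the spectrum of $B$ lies in $[c,C]$.

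The driver entries of $M_j$ vanish, so $|M_j\cdot\nu^0(t)|\le Cd\tau^3$. Hence $\Gamma_j-(B\nu)_j$ is zero on $U_j$ and at least $\tau/2$ elsewhere. Let $\bar y_j$ be its second primitive that vanishes on $I_j:=\overline{U_j}$. This completes (6.2), with $r\le8d+5$.

The data of $(\mathcal R)$ are
$$
A:=B^{1/2},\qquad\gamma:=B^{-1}\Gamma,\qquad y_0:=\bar y(0)>0,\qquad\pi:=-B^{-1}\bar y'(1).
$$
Let $\mathcal J(y)$ be the cost as a function of the state. For $y\in H^1$ with $y(0)=y_0$, integration by parts and (6.2) give
$$
\mathcal J(y)-\mathcal J(\bar y)=\tfrac12\|A^{-1}(y-\bar y)'\|_2^2+\int_0^1\nu\cdot y. \tag{6.4}
$$
So $\bar y$ is the solution, with $\bar u=A^{-1}\bar y'$ and $d\bar\mu=\nu\,dt$.

The norms of $A^{\pm1},\gamma,\pi,\nu,\bar y,\bar y',\bar y''$ are bounded independently of $d$. Also $R=I$, $E=-A$ and $\Omega(v)=\|v\|_2^2$. The problem therefore lies in $\mathcal C(\Lambda)$ for some $\Lambda=\Lambda(L)$.

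Extend $W$ by zero auxiliary components. Since $e_++e_-=2a'$, the vector $BW(1)$ has entries $2$ at the drivers and $0$ elsewhere. Consequently
$$
|\gamma-W(1)|\le C\sqrt d\,\tau. \tag{6.5}
$$

### 6.3. The discrete solution

*Proof of Theorem 2.1.* (a) Identify discrete states with their piecewise affine interpolants. Then
$$
h\sum_{k<N}\gamma\cdot y_k=\int_0^1\gamma\cdot y-\tfrac h2\gamma\cdot(y_N-y_0).
$$
Let $\tilde y$ be the interpolant of $\bar y$, and write $y=\tilde y+\frac h2z$ with $z(0)=0$. The derivative of $\tilde y-\bar y$ has zero mean on each cell. By (6.4), the discrete problem is thus to minimize
$$
\Phi(z):=\tfrac12\|A^{-1}z'\|_2^2+\frac2h\int_0^1\nu\cdot z-\gamma\cdot z(1)\qquad\text{subject to }z\ge-\frac2h\tilde y .
$$
Denote its solution by $z^h$.

(b) Define $\widetilde W$ by replacing each jump of $W_i$ with an affine transition across the corresponding arc of $I_i$, and then adding the constant $\gamma-W(1)$. We have $\widetilde W(1)=\gamma$. By (6.5) and $L^d\sqrt\delta=\tau$,
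$$
\|\widetilde W-W\|_2\le C\sqrt d\,\tau. \tag{6.6}
$$
By (6.1), $|\widetilde W_i'|\le\nu_i/h$. So $\lambda:=2\nu/h-\widetilde W'$ satisfies $0\le\lambda\le3\nu/h$. Writing $\gamma\cdot z(1)=\int(\widetilde W\cdot z)'$, we obtain
$$
\Phi(z)=\tfrac12\|A^{-1}z'-A\widetilde W\|_2^2+\int_0^1\lambda\cdot z+\text{const}. \tag{6.7}
$$
On $I_i$, the function $\tilde y_i$ vanishes except in at most four cells, which contain junction points. In those cells it is $O(h^2)$. Hence
$$
\int_0^1\lambda\cdot z^h\ge-\frac6{h^2}\int_0^1\nu\cdot\tilde y\ge-Cdh. \tag{6.8}
$$

(c) We build a competitor. For primary $i$, let $\chi_i$ equal $0$ within $2\delta$ of the knots of $i$, equal $1$ beyond $3\delta$, and be affine in between. Let $z_i$ be the interpolant of
$$
\chi_i(t)\big(Z_i(t)-(1-4t)_+Z_i(0)\big).
$$
Set the auxiliary components of $z$ to zero. Then $z(0)=0$. Since $h\le\delta$, each $z_i$ vanishes on $I_i$, so $\int\lambda\cdot z=0$.

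At a node $t$ where $z_i\ne0$, we have $\operatorname{dist}(t,I_i)\ge\delta$. Lemma 6.1, (6.1) and (6.3) give
$$
\tfrac h2|z_i(t)|\le ChL^d\operatorname{dist}(t,I_i)\le C2^{-d}\tau^2\operatorname{dist}(t,I_i)^2\le\bar y_i(t).
$$
So $z$ is feasible.

For primary $i$, the difference $z_i'-Z_i'$ is $O(\tau)$ on $[0,1/4+h]$. It is $O(L^d)$ within $4\delta$ of the $d+4$ knot locations, and zero elsewhere. The auxiliary part of $BW$ has $L^2$ norm at most $\|M\|\,\|W\|_2\le Cd\tau$. Altogether,
$$
\|z'-BW\|_2\le Cd\tau. \tag{6.9}
$$

(d) Insert (6.6), (6.8) and (6.9) into the inequality $\Phi(z^h)\le\Phi(z)$, using (6.7) and $h\le\tau^2$. We obtain
$$
\|A^{-1}(z^h)'-AW\|_2\le Cd\,16^{-d}.
$$
On the other hand, $|AW|=|V|\ge L^d$ on $J_d$, and $L^d|J_d|^{1/2}=8^{-d}/\sqrt2$. For large $d$ it follows that $|A^{-1}(z^h)'|\ge L^d/2$ on some cell $[t_k,t_{k+1})$. On that cell,
$$
u_k=A^{-1}\tilde y'+\tfrac h2A^{-1}(z^h)',\qquad A^{-1}\tilde y'=\bar u(t_k)+O(h).
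$$
Therefore $|u_k-\bar u(t_k)|\ge(L^d/4-C)h\ge L^dh/8$. □

*Proof of Corollary 2.3.* (i) Use Theorem 2.2, and Theorem 2.1 with $L=2$ and $d=\lfloor(r-5)/8\rfloor$. The classes $\mathcal C(\Lambda)$ increase with $\Lambda$.

(ii) Take $d=\lfloor\log N/\log(2^{17}L^3)\rfloor$. For large $N$ we have $8d+5\le\log N$, and the error is at least
$$
\frac1{8L}N^{-\alpha_L},\qquad\alpha_L:=1-\frac{\log L}{17\log2+3\log L}.
$$
Choose $L$ so that $\alpha_L<2/3+\varepsilon$.

(iii) Keep this $L$. Multiplying $(\gamma,\pi,y_0)$ by a positive number multiplies both the continuous and the discrete solution by that number. Form the direct sum over $d\ge d_0$ of the problems above, scaled by $1/d$. Its data lie in $\ell^2$, the operators $A^{\pm1}$ are bounded, and the minimization separates into blocks. The block chosen in (ii) has error at least $cN^{-\alpha_L}/\log N$. □

## Appendix A. Analysis of assumption (A4)

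Consider a fixed problem satisfying hypotheses (A0)–(A3) of [2], with time rescaled to $[0,1]$. For large $\Lambda$, our (A0) and (A3) are immediate. Our (A1) is the regularity result [2, Lemma 2.3], which goes back to [6]. Our (A2) follows by compactness from the independence of the active constraints. It remains to discuss (A4).

**LEMMA A.1.** *Let (A0)–(A3) hold. Suppose that $\Omega(v)>0$ for every $v\ne0$ in $L^2$ such that $g_i'(\bar y)z[v]=0$ on $\operatorname{supp}\bar\mu_i$ for all $i$. Then (A4) holds after increasing $\Lambda$.*

*Proof.* Let $P(v)$ be the sum in (A4). If the claim fails, there are $v_j$ with $\|v_j\|_2=1$ and $\Omega(v_j)+jP(v_j)<1/j$. We may assume $v_j\rightharpoonup v$, so that $z[v_j]\to z[v]$ uniformly. Since $\Omega(v_j)$ is bounded, $P(v)=0$.

The form $\Omega$ is the sum of $\int v\cdot Rv$ and a weakly continuous form. Thus $\Omega(v)\le0$, which forces $v=0$. But then (A3) gives $\liminf\Omega(v_j)\ge1/\Lambda$, a contradiction. □

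The hypothesis of the lemma follows from the strong second order condition of [2]. It also follows from the weak condition (A5) of [2], and from its analogue for vector constraints. Indeed, in that case $\operatorname{supp}\bar\mu_i=I_i$, and stationarity gives $\phi'z[v](1)=0$ on the subspace in the lemma, which is therefore the set of strict critical directions. So the order one estimate holds under the weak condition for any fixed number of constraints, with variable steps satisfying (2.1).
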